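# Final State Observability for Lévy Processes of Arbitrarily Small Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known criteria for final state observability of a Lévy semigroup from all thick sets require superlinear growth of the symbol, and for $s<1/2$ the semigroup generated by $-(-\Delta)^s$ is not observable from any set that misses a ball. We show that observability from all thick sets nevertheless occurs at every order $\alpha\in(0,2)$. A sufficiently lacunary Weierstrass process of order $\alpha$, perturbed by any Lévy process with jumps of lower order, is observable in $L_p(\mathbb R^n)$, $1\le p\le\infty$, from every thick set in every time. For each $s\in(0,1/2]$ we construct a Schwartz convolution kernel whose small non-zero multiples, added to $(-\Delta)^s$, produce the same property. Finally, for symmetric jump processes of order below one in $L_2(\mathbb R)$ and sets containing equidistributed intervals, an oscillation condition on the symbol yields observability at polynomial cost.

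## 1 Introduction

Let $p\in[1,\infty]$ and let $(S(t))_{t\ge0}$ be a *Lévy semigroup* on $L_p(\mathbb R^n)$, i.e., the contraction semigroup induced by a vaguely continuous convolution semigroup of sub-probability measures. Thus $S(t)=e^{-t\psi(D)}$ for a continuous negative-definite function $\psi$, the *Lévy symbol*. Writing $\tau_yf=f(\cdot+y)$, the operator $A=-\psi(D)$ acts on $C_b^\infty(\mathbb R^n)$ by
$$
Af=A_{\rm loc}f+\int\bigl(\tau_yf-f-\mathbf 1_{|y|\le1}\,y\cdot\nabla f\bigr)\,\mu(\mathrm dy). \tag{1.1}
$$
Here $\mu$ is the Lévy measure, and $A_{\rm loc}$ is a constant coefficient operator of order at most two describing killing, drift and diffusion. Let $E\subseteq\mathbb R^n$ be measurable and $Cf=f|_E$. We study the *final state observability estimate*
$$
\|S(T)f\|\le C_{\rm obs}\int_0^T\|CS(t)f\|\,\mathrm dt\qquad\text{for all }f. \tag{OBS}
$$
For $1<p<\infty$, estimate (OBS) for the dual semigroup is equivalent to null-controllability of $\dot x=Ax+\mathbf 1_Eu$ in time $T$ with $u\in L_\infty((0,T);L_p(E))$; see [Vie05].

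The set $E$ is *thick* if it occupies at least a fixed positive proportion of every cube of some fixed side length. Thickness characterises (OBS) for the heat semigroup on $L_2$ [EV18, WWZZ19]. The usual proof, going back to [LR95], combines an uncertainty principle with a dissipation estimate. Let
$$X_N=\{f\in L_p(\mathbb R^n):\operatorname{supp}\hat f\subseteq\overline B(0,N)\},\qquad N\ge1.$$
For thick $E$, the Logvinenko–Sereda theorem in the form of [Kov01] states
$$
\|f\|\le e^{cN}\|Cf\|\qquad(f\in X_N). \tag{UP}
$$
Dissipation of order $\gamma_2$ means that, for suitable frequency cut-offs $P_N$,
$$
\|(I-P_N)S(t)\|\le c\,e^{-tN^{\gamma_2}/c}\qquad(t>0,\ N\ge1). \tag{DISS}
$$
Together they give (OBS) if $\gamma_2>1$. Improving on [DM12], Gallaun, Meichsner and Seifert [GMS22] replaced $N^{\gamma_2}$ by any rate $g(N)$ such that $N/g(N)$ decreases and $1/g$ is integrable at infinity, and they applied this to Lévy semigroups.

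The negative results suggest that superlinear growth is needed. For $\psi(\xi)=|\xi|^{2s}$ with $s<1/2$, (OBS) fails in $L_2$ as soon as $E$ misses a ball [Koe20]. The same holds for $s=1/2$ and $n=1$; see the references in [AK23, Section 1.1]. Alphonse and Koenig [AK23, Theorem 5] extended this obstruction to a class of radial symbols that are holomorphic and sublinear in a sector. In [AK23, Remark 6] they call holomorphy a technical limitation and pose its removal as an open problem.

We show that the obstruction is not caused by weak dissipation alone.

1. For every $\alpha\in(0,2)$, sufficiently lacunary Weierstrass processes, whose symbols are comparable to $|\xi|^\alpha$ at infinity, satisfy (OBS) for all $p$, all thick sets and all times. Arbitrary jumps of lower order may be added (Theorem 3.1).
2. For every $s\in(0,1/2]$ there is a Schwartz function $\phi$ such that $|\xi|^{2s}+\sigma\phi(\xi)$ is a Lévy symbol with the same property for all small $\sigma\ne0$ (Theorem 4.1). In particular, the conclusion of [AK23, Theorem 5] is false without the hypotheses in the complex sector.
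3. For $n=1$, $p=2$ and sets containing equidistributed intervals, a symmetric jump process of order $\alpha<1$ is observable at polynomial cost if its symbol oscillates by a fixed multiple of $|I|^\alpha$ on every long interval $I$ (Theorem 5.1).

The proofs replace (UP) by an uncertainty principle of Kalman type, in which powers of the generator are also observed:
$$
\|f\|\le e^{cN^{\gamma_1}}\max_{0\le j\le cN^{\gamma_1}}\|CA^jf\|\qquad(f\in X_N,\ N\ge1). \tag{UPK}
$$
For lacunary jumps we prove (UPK) with arbitrarily small $\gamma_1$ by an induction on scales.

Section 2 contains the implication $\text{(UPK)}+\text{(DISS)}\Rightarrow\text{(OBS)}$. Sections 3, 4 and 5 treat the three results in turn.

Throughout, $c$ denotes a positive constant that may change from line to line. It depends on the fixed data, but not on $N$, $T$ or $f$. On $X_N$ we have Bernstein's inequality $\|\partial^\gamma f\|_p\le N^{|\gamma|}\|f\|_p$, and hence $\|Af\|_p\le cN^2\|f\|_p$. Norms of Fourier multipliers are invariant under dilations and satisfy
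$$
\|F(D)\|_{\mathcal L(L_p)}\le c\sum_{|\gamma|\le n+1}\|\partial^\gamma F\|_1 . \tag{1.2}
$$

## 2 A Sufficient Criterion for Final State Observability

**Theorem 2.1.** *Let $X,Y$ be Banach spaces, $C\in\mathcal L(X,Y)$, $(S(t))_{t\ge0}$ a contraction semigroup on $X$, and $(X_N)_{N\ge1}$ an increasing family of closed subspaces. Let $A$ be a linear operator mapping each $X_N$ into itself with norm at most $cN^2$, such that $S(t)=e^{tA}$ on $X_N$. Let $P_N\in\mathcal L(X,X_N)$ commute with the semigroup. Assume (UPK) and (DISS) with $0<\gamma_1<\gamma_2\le2$.*

*Then (OBS) holds for every $T>0$. For each $\kappa>\gamma_1/(\gamma_2-\gamma_1)$ we have $C_{\rm obs}\le\exp(cT^{-\kappa})$ for $T\le1$.*

**Remark 2.2.** We first derive a time-integrated uncertainty principle, of the kind used in [Mil10, DM12]. We then apply the following case of [GMS22, Theorem 2.1 and Example 2.4]. Let $C'$ be a bounded operator such that $t\mapsto\|C'S(t)f\|$ is measurable for all $f$. Assume (DISS) and
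$$\|P_Nf\|\le C_1e^{N^\gamma}\|C'P_Nf\|$$
with $0<\gamma<\gamma_2$, where $P_N:=0$ for $N<1$. Then for $T\le1$, (OBS) holds for $C'$ with constant
$$cT^{-1}(1+C_1)^5\exp\bigl(cT^{-\gamma/(\gamma_2-\gamma)}\bigr).$$
Here $c$ does not depend on $C_1$, and it depends on $C'$ only through an upper bound for $\|C'\|$.

*Proof of Theorem 2.1.* Choose $\gamma\in(\gamma_1,\gamma_2)$ with $\gamma/(\gamma_2-\gamma)=\kappa$. By (DISS), $e^{tA}P_N\to S(t)$ in norm, locally uniformly for $t>0$. So the semigroup is norm continuous on $(0,\infty)$.

*Step 1. Integrated uncertainty principle.* A $Y$-valued polynomial $P$ of degree at most $d$ satisfies $\sup_{[0,1]}\|P\|\le(d+1)^2\int_0^1\|P\|$, by its Legendre expansion. With Markov's inequality this gives
$$
\|P^{(j)}(0)\|\le(2d^2)^j(d+1)^2\int_0^1\|P(t)\|\,\mathrm dt. \tag{2.1}
$$
Let $f\in X_N$ and $d=\lceil N^\gamma\rceil$. Let $P$ be the Taylor polynomial of degree $d$ of $y(t)=CS(t/N^2)f$. Then $\|y-P\|\le(c/d)^d\|f\|$ on $[0,1]$, and $CA^jf=N^{2j}P^{(j)}(0)$ for $j\le d$. For large $N$, (UPK) and (2.1) give
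$$
\|f\|\le e^{cN^{\gamma_1}\ln N}\Bigl(\int_0^1\|y(t)\|\,\mathrm dt+(c/d)^d\|f\|\Bigr).
$$
Hence there is $N_1$ such that
$$
\|f\|\le e^{N^\gamma}\int_0^{N^{-2}}\|CS(t)f\|\,\mathrm dt\qquad(f\in X_N,\ N\ge N_1). \tag{2.2}
$$

*Step 2. Conclusion.* It suffices to consider $T\le1$. Define $C'\colon X\to L_1((0,T/2);Y)$ by $C'f=CS(\cdot)f$, and put $N_T=\max\{N_1,\sqrt{2/T}\}$. Applying (2.2) with $\max\{N,N_T\}$ verifies the assumption of Remark 2.2 with $C_1=e^{N_T^\gamma}$. Since $\gamma_2\le2$, we have $N_T^\gamma\le cT^{-\kappa}$. Now apply Remark 2.2 in time $T/2$ and use
$$\int_0^{T/2}\|C'S(t)f\|\,\mathrm dt\le\int_0^T\|CS(t)f\|\,\mathrm dt.\qquad\square$$

## 3 Final State Observability for Semigroups with Lacunary Jumps

For $\alpha\in(0,2)$ and $b>1$ put $a_{k,i}=b^{\alpha(k+(i-1)/n)}$ and
$$
\mu_{\alpha,b}=\sum_{k=0}^\infty\sum_{i=1}^n\frac{a_{k,i}}2\bigl(\delta_{b^{-k}e_i}+\delta_{-b^{-k}e_i}\bigr),\qquad
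\psi_{\alpha,b}(\xi)=\sum_{k=0}^\infty\sum_{i=1}^na_{k,i}\bigl(1-\cos(b^{-k}\xi_i)\bigr).
$$
We call the corresponding process the *Weierstrass process*. It is the small-jump analogue of the random walk in [HSM81], with intensities staggered between the coordinate directions. The symbol is smooth with polynomially bounded derivatives. Splitting the sum where $b^k\approx|\xi|$ shows that it is comparable to $|\xi|^\alpha$ for $|\xi|\ge1/2$.

**Theorem 3.1.** *Let $n\in\mathbb N$, $\alpha\in(0,2)$ and $\kappa>0$. There is $b_0=b_0(n,\alpha,\kappa)$ such that the following holds for all $b\ge b_0$. Let $(S(t))_{t\ge0}$ be a Lévy semigroup with Lévy measure $\sigma\mu_{\alpha,b}+\nu$, where $\sigma>0$ and $\nu$ is a Lévy measure with*
$$
\lim_{r\to0}r^\alpha\,\nu(\{|y|>r\})=0. \tag{3.1}
$$
*Then (OBS) holds for every $p\in[1,\infty]$, every thick set $E$ and every $T>0$. Moreover, $C_{\rm obs}\le\exp(cT^{-\kappa})$ for $T\le1$.*

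**Remark 3.2.**

1. Condition (3.1) holds whenever $\int_{|y|\le1}|y|^\alpha\,\nu(\mathrm dy)<\infty$. So every such Lévy process becomes observable after adding an independent Weierstrass process with $b\ge b_0$ and arbitrarily small intensity $\sigma$.
2. For $\nu=0$, $A_{\rm loc}=0$ and $\alpha\le1$, the integrability condition of [GMS22] fails.
3. For $p<\infty$, thickness is also necessary, by the standard argument. If $E$ is not thick, there are $x_k$ with $|E\cap B(x_k,k)|\le1/k$. For $f(\cdot-x_k)$, the right-hand side of (OBS) tends to zero by dominated convergence, while the left-hand side is constant.

The proof is given at the end of this section. Its mechanism is as follows. Once the shorter jumps have been removed from $A$, the jumps $\pm b^{-k}e_i$ dominate what is left. Smallness of the powers of this operator applied to $f$ then spreads along lattice lines. After smallness is known on a whole box, these jumps can be removed as well, because they have finite range. A typical step enlarges the boxes by a factor of almost $b$, but divides the exponent of smallness only by a power of $\ln b$.

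We begin with a discrete inequality of Turán type; see [Naz93] for the continuous theory. Let $\Gamma_0$ be a sufficiently large absolute constant. For integers $\Gamma\ge\Gamma_0$ and $M\ge1$, call $Z\subseteq\mathbb Z\cap[-\Gamma M,\Gamma M]$ *admissible* if
$$Z':=\{r\in Z:r+1\in Z\}$$
has at least $2M$ elements. Neighbouring points are needed because $\sin(\pi r/q)$ vanishes on $q\mathbb Z$; compare the observability results on $\mathbb Z$ in [WZ25].

**Lemma 3.3.** *Let $Z$ be admissible and $u\in[-1,1]$. Put $\varsigma=\sqrt{1-u^2}$ if $|u|<1$, and $\varsigma=1$ if $|u|=1$. Let $Jg(r)=\frac12(g(r+1)+g(r-1))$. Then every $g\colon\mathbb Z\to\mathbb C$ satisfies*
$$
|g(0)|\le(\Gamma^9\varsigma^{-5})^M\Bigl(\max_Z|g|+\max_{|r|\le2\Gamma M}|(J-u)^Mg(r)|\Bigr).
$$

*Proof.* Write $u=\operatorname{Re}w$ with $|w|=1$. Let $\|\cdot\|$ denote the supremum on the disc $\mathbb D=\{|z|\le\Gamma M/\varsigma\}$. If $\deg P<2M$, Lagrange interpolation at $2M$ distinct integers from $Z'$ gives
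$$
\|P\|\le\frac{(4\Gamma M/\varsigma)^{2M-1}}{(2M-1)!}\max_{Z'}|P|\le K_0\max_{Z'}|P|,\qquad K_0:=(6\Gamma/\varsigma)^{2M}. \tag{3.2}
$$

*Step 1. Exact solutions.* Assume $(J-u)^Mg=0$ and let $\varepsilon=\max_Z|g|$. We claim that
$$
|g(0)|\le(\Gamma/\varsigma)^{5M}\varepsilon. \tag{3.3}
$$
If $|u|=1$, then $g(r)=u^rP(r)$ with $\deg P<2M$, and (3.2) applies.

Otherwise $g(r)=P(r)w^r+Q(r)w^{-r}$ with $\deg P,\deg Q<M$. By symmetry we may assume $\|P\|\le\|Q\|$. The polynomial
$$W(z)=wP(z+1)Q(z)-\bar wP(z)Q(z+1)$$
satisfies $w^rW(r)=g(r+1)Q(r)-\bar wg(r)Q(r+1)$ for $r\in\mathbb Z$. Thus (3.2) gives $\|W\|\le2K_0\varepsilon\|Q\|$.

Suppose $P\ne0$. For any $\zeta\in\mathbb C$, the mean of $|z-\zeta|^{-1}$ over $\mathbb D$ is at most $2\varsigma/(\Gamma M)$. Summing over the zeros $\zeta$ of $PQ$, we find $z_0\in\mathbb D$ with $\sum_\zeta|z_0-\zeta|^{-1}\le4\varsigma/\Gamma$. For $F\in\{P,Q\}$, factorisation yields
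$$|F(z)/F(z_0)-1|\le e^{4\varsigma|z-z_0|/\Gamma}-1 .$$
Therefore $\|F\|\le e^{8M}|F(z_0)|$ and $|F(z_0+1)/F(z_0)-1|\le\varsigma/2$. Since $|w-\bar w|=2\varsigma$,
$$|W(z_0)|\ge\varsigma|P(z_0)Q(z_0)|\ge\varsigma e^{-16M}\|P\|\|Q\|.$$
We conclude that $\|P\|\le2\varsigma^{-1}e^{16M}K_0\varepsilon$, which also holds if $P=0$. On $Z$ we have $|Q|\le\varepsilon+\|P\|$. Hence $|g(0)|\le2\|Q\|\le2K_0(\varepsilon+\|P\|)$, and (3.3) follows.

*Step 2. General sequences.* Let $G=(J-u)^Mg$ and $\sum_j\beta_jz^j=(1-wz)^{-M}(1-\bar wz)^{-M}$. Define
$$g_1(r)=2^M\sum_{0\le j\le r+\Gamma M}\beta_jG(r-j-M).$$
Then $(J-u)^Mg_1(r)=G(r)$ for $r\ge-\Gamma M-M$. So $g-g_1$ agrees on $[-\Gamma M,\Gamma M]$ with an exact solution. Since $|\beta_j|\le\binom{j+2M-1}{2M-1}$, on this interval
$$|g_1|\le2^M\binom{2\Gamma M+2M}{2M}\max_{|r|\le2\Gamma M}|G(r)|\le\Gamma^{3M}\max_{|r|\le2\Gamma M}|G(r)|.$$
Now apply (3.3) to that exact solution. $\square$

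Next we allow a small commuting perturbation of $J$, which need not be local.

**Proposition 3.4.** *Let $Z$ be admissible with $M\ge\Gamma$, and put $\delta=\Gamma^{-84}$ and $m=\Gamma^{84}M$. Let $\tau$ and $B$ be commuting operators on a complex normed space $V$, where $\tau$ is invertible, $\|\tau^{\pm1}\|\le e^\delta$ and $\|B\|\le\delta$. Put $J=\frac12(\tau+\tau^{-1})$ and $H=J+B$. Then for all $v\in V$ and $\varphi\in V'$,*
$$
|\varphi(v)|\le e^m\max_{r\in Z,\ 0\le j\le m}|\varphi(\tau^rH^jv)|+\Gamma^{-M}\|\varphi\|\|v\|.
$$

*Proof.* The Bernstein polynomials
$$\chi_i(x)=\binom mi\Bigl(\frac{1+x}2\Bigr)^i\Bigl(\frac{1-x}2\Bigr)^{m-i},\qquad 0\le i\le m,$$
sum to one. With $u_i=2i/m-1$, Hoeffding's inequality gives $\chi_i(x)\le e^{-m(x-u_i)^2/2}$ on $[-1,1]$. We first show that for $u\in[-1,1]$,
$$
\|(J-u)^M\chi_i(H)\|\le\frac6\delta\Bigl(e^5\bigl(2\sqrt\delta+|u-u_i|\bigr)\Bigr)^M. \tag{3.4}
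$$
The operator equals $G(\tau,B)$, where $G(z,y)=(\tilde z-u)^M\chi_i(\tilde z+y)$ and $\tilde z=\frac12(z+z^{-1})$. Cauchy's estimates for the Laurent coefficients of $G$ bound its norm by $\frac6\delta\sup|G|$, the supremum being taken over $|z|=e^{\pm2\delta}$ and $|y|=2\delta$.

For such $z,y$ we have $|\tilde z-\cos(\arg z)|\le3\delta$. With $x=\cos(\arg z)/(1+5\delta)$, it follows that
$$|1\pm(\tilde z+y)|\le(1+5\delta)(1\pm x),\qquad |\tilde z-x|\le8\delta.$$
Writing $|x-u_i|=t\sqrt\delta$ and using $m\delta=M$, we obtain
$$|G(z,y)|\le\Bigl(\bigl(8\delta+t\sqrt\delta+|u-u_i|\bigr)\,e^{5-t^2/2}\Bigr)^M.$$
This proves (3.4).

Now apply Lemma 3.3 to $g(r)=\varphi(\tau^r\chi_i(H)v)$. Take $u=u_i$ if $1-|u_i|\ge\Gamma^{-12}$, and $u=\operatorname{sgn}u_i$ otherwise. In both cases
$$\Gamma^9\varsigma^{-5}\le\Gamma^{39},\qquad \Gamma^9\varsigma^{-5}\bigl(2\sqrt\delta+|u-u_i|\bigr)\le2\Gamma^{-3}.$$
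Moreover, $\|\tau^r\|\le e^M$ for $|r|\le2\Gamma M$, and the moduli of the coefficients of $\chi_i$ sum to at most $\binom mi$. Summing over $i$ gives
$$
|\varphi(v)|\le2^m\Gamma^{39M}\max_{r\in Z,\,j\le m}|\varphi(\tau^rH^jv)|+\frac{6(m+1)}\delta(2e^6\Gamma^{-3})^M\|\varphi\|\|v\|.
$$
The assertion follows because $M\ge\Gamma\ge\Gamma_0$. $\square$

We turn to the induction on scales. For fixed $\eta\in(0,1)$ let
$$
E_N=\bigl\{x:\ |E\cap(x+[-N^{\eta-1},N^{\eta-1}]^n)|\ge N^{-n}\bigr\}.
$$

**Proposition 3.5.** *Let $b$ be sufficiently large in terms of $n,\alpha,\eta$. Let $A$ have Lévy measure $\mu_{\alpha,b}+\nu$ with $\nu$ as in Theorem 3.1, and let $E$ be thick. Then for all large $K\in\mathbb N$, $N=b^K$ and $f\in X_N$,*
$$
\|f\|_p\le e^{N^\eta}\max_{j+|\gamma|\le N^\eta}\|A^j\partial^\gamma f\|_{L_p(E_N)}.
$$

*Proof.* *Step 1. Set-up.* Put
$$\theta=\eta/4,\quad\lambda=b^{\alpha/n},\quad\Gamma=\lceil\ln^2b\rceil,\quad\Theta=\Gamma^{86},\quad\rho_0=2^{n+4}/\Gamma.$$
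Let $q=2^d$ be the largest power of two not exceeding $b\Theta^{-n}$. We take $b$ so large that
$$
\Gamma\ge\max\{\Gamma_0,1+\ln(3\lambda)\},\quad \frac{2^{n+2}}\lambda\le\Gamma^{-84},\quad q\ge b^{1-\theta},\quad\rho_0\le\min\Bigl\{2^{-n},\frac\theta{2d}\Bigr\}. \tag{3.5}
$$

A *box of size $\ell$* is a translate of $\prod_{i=1}^n[0,\Theta^{i-1}\ell)$. By thickness there are $R\ge1$ and $\rho>0$ such that $|E\cap Q|\ge\rho|Q|$ for all boxes $Q$ of size $R$. Let $Q_0=\prod_i[0,\Theta^{i-1}R)$.

Let $\nu_1$ be the restriction of $\nu$ to $\{|y|>1\}$, and let $\varkappa=\sum_{j\ge0}(2\|\nu_1\|+1)^{-j}\nu_1^{*j}$. This measure dominates $\delta_0$ and has mass at most $2$. We equip $V=C_b(\mathbb R^n)$ with the norm
$$\|v\|_*=\int\sup_x\,(1+|x|)^{-n-1}|v(x+y)|\,\varkappa(\mathrm dy).$$
Both $\tau_y$ and evaluation at $y$ have norm at most $(1+|y|)^{n+1}$. The operator $\int\tau_y\,\nu_1(\mathrm dy)$ has norm at most $2\|\nu_1\|+1$.

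Order the pairs $(k,i)$ lexicographically, so that consecutive $a_{k,i}$ have ratio $\lambda$. Let $J_{k,i}=\frac12(\tau_{b^{-k}e_i}+\tau_{-b^{-k}e_i})$ and
$$
H_{k,i}=\frac1{a_{k,i}}\Bigl(\sum_{(k',i')\le(k,i)}a_{k',i'}J_{k',i'}+\int_{|y|>b^{-k-1}}\tau_y\,\nu(\mathrm dy)\Bigr).
$$
By (3.1), $\|H_{k,i}-J_{k,i}\|\le2^{n+1}/(\lambda-1)+o(1)$ as $k\to\infty$. So Proposition 3.4 applies to $H_{k,i}$ for large $k$. The operator preceding $H_{k,i}$ is
$$
H_{k,i}^-=\lambda(H_{k,i}-G_{k,i}), \tag{3.6}
$$
where $G_{k,i}=J_{k,i}$ for $i\ge2$, and
$$G_{k,1}=J_{k,1}+a_{k,1}^{-1}\int_{b^{-k-1}<|y|\le b^{-k}}\tau_y\,\nu(\mathrm dy).$$
For large $k$, each $G_{k,i}$ is convolution with a measure of mass at most $2$ supported in $\overline B(0,b^{-k})$.

Fix a ball $B_0\supseteq Q_0+B(0,1)$ and put
$$[v]=\sum_{j+|\gamma|\le N^\eta}\int_{E_N\cap B_0}|A^j\partial^\gamma v|.$$
In Steps 2–4 we prove that for large $K$ and all $v\in C_b^\infty(\mathbb R^n)$,
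$$
|v(0)|\le e^{-N^\theta}\bigl(\|v\|_*+e^{N^\eta/2}[v]\bigr). \tag{3.7}
$$
All thresholds will be independent of $v$ and will depend on $E$ only through $R$ and $\rho$. By homogeneity we may assume that the bracket in (3.7) equals $1$.

Call $v$ *$(H,L)$-small* on a set $U$ if $|H^jv|\le e^{-L}$ on $U$ for all integers $0\le j\le L$. This property persists when $L$ is decreased. Call a box of size $\ell$ *$k$-good* if $v$ is $(H_{k,n},\Gamma^{-2}\ell b^{k+1})$-small on it.

*Step 2. One scale.* Let $Q=I_1\times\dots\times I_n\subseteq Q_0$ be a box of size $\ell$. Divide it into boxes of size $\ell/q'$, where $q'\in\{1,\dots,q\}$. Suppose that $k$ and $\ell b^k$ exceed a sufficiently large constant. We claim:
$$
\text{if a fraction of at least }\rho_0\text{ of the subboxes is }k\text{-good, then }Q\text{ is }(k-1)\text{-good.} \tag{3.8}
$$

Put $W_i=|I_i|b^k=\Theta^{i-1}\ell b^k$, and let $3I$ and $5I$ denote concentric dilates of $I$. For $i=n,\dots,1$ we construct a union of grid cells $U_i\subseteq I_1\times\dots\times I_i$, of relative measure at least $2^{i-n}\rho_0$, such that
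$$
v\text{ is }(H_{k,i},\Gamma^{84}W_i)\text{-small on }U_i\times3I_{i+1}\times\dots\times3I_n. \tag{3.9}
$$
For $i=n$ take the union of the good subboxes. Then (3.9) holds because $b/q'\ge\Theta^n$.

Given $U_i$, let $U_{i-1}$ consist of the points whose fibre in $U_i$ has relative measure at least $2^{i-1-n}\rho_0$. By Fubini's theorem, $U_{i-1}$ has relative measure at least $2^{i-1-n}\rho_0$. For $i=1$ it is the one-point set. Fix
$$x\in U_{i-1}\times5I_i\times3I_{i+1}\times\dots\times3I_n$$
and let
$$Z=\{r\in\mathbb Z:(x_1,\dots,x_{i-1},x_i+rb^{-k})\in U_i\}\subseteq[-3W_i,3W_i].$$
The fibre consists of at least $16q'/\Gamma$ grid intervals. Each contains at least $W_i/(2q')$ pairs of neighbouring lattice points. So $|Z'|\ge8W_i/\Gamma$, and $Z$ is admissible for $M=\lceil3W_i/\Gamma\rceil\le4W_i/\Gamma$.

The number $m=\Gamma^{84}M$ satisfies $2m\le\Gamma^{84}W_i$. For $j\le M$, apply Proposition 3.4 to $H_{k,i}^jv$, with $\varphi$ the evaluation at $x$. By (3.9) and $\|H_{k,i}\|\le2$,
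$$|H_{k,i}^jv(x)|\le e^{m}e^{-2m}+c(2/\Gamma)^M\le e^{-M}.$$
Thus $v$ is $(H_{k,i},\Gamma L)$-small at all such $x$, where $L=W_i/\Gamma^2$.

For $j\le L$, the operator $G_{k,i}^j$ involves only translations of length at most $Lb^{-k}\le|I_i|$. For $i\ge2$ they are parallel to $e_i$. Expanding powers of (3.6) and using (3.5), we obtain
$$|(H_{k,i}^-)^jv|\le(3\lambda)^Le^{-\Gamma L}\le e^{-L}\qquad(j\le L).$$
For $i\ge2$ this holds on $U_{i-1}\times3I_i\times\dots\times3I_n$. As $L=\Gamma^{84}W_{i-1}$, this is (3.9) for $i-1$. For $i=1$ it holds on $Q$, because $I_1$ is the shortest side. As then $L=\Gamma^{-2}\ell b^k$ and $H_{k,1}^-=H_{k-1,n}$, this proves (3.8).

*Step 3. The finest scale.* Let $t_0=\lfloor(1-2\theta)K\rfloor$. Divide $Q_0$ into boxes of size $\ell_0=Rq^{-t_0}$, called *leaves*. Since $b^{1-\theta}\le q\le b$,
$$N^{2\theta}\le\ell_0N\le cN^{3\theta}.$$
Call a leaf $Q$ *dense* if $|E\cap Q|\ge\frac\rho2|Q|$. A fraction of at least $\rho/2$ of the leaves is dense. We show that every dense leaf $Q$ is $K$-good.

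Let $L=\Gamma^{-2}\ell_0b^{K+1}\le cN^{3\theta}$. For large $K$, all points within distance $(L+n)/N$ of $Q$ lie in $E_N\cap B_0$. We have
$$a_{K,n}H_{K,n}=\int_{|y|>b^{-K-1}}\tau_y\,\mu(\mathrm dy),\qquad\mu=\mu_{\alpha,b}+\nu.$$
By (1.1) and Taylor's formula, $A-a_{K,n}H_{K,n}$ has the form $\sum_{|\gamma|\le2}m_\gamma*\partial^\gamma$. Here the measures $m_\gamma$ are supported in $\overline B(0,1/N)$ and have total variation at most $cN^2$. Hence, for $x\in Q$ and $j\le L$,
$$
|H_{K,n}^jv(x)|\le(cN^2)^L\max_{j'+|\gamma|\le2L}\ \sup_{|y-x|\le L/N}|A^{j'}\partial^\gamma v(y)|.
$$
We use the Sobolev inequality $|g(y)|\le N^n\sum_{\gamma\in\{0,1\}^n}\int_{y+[0,1/N]^n}|\partial^\gamma g|$. Since $L\ln N=o(N^\eta)$ and $[v]\le e^{-N^\eta/2}$, the right-hand side is at most $(cN^2)^LN^n[v]\le e^{-L}$, as required.

*Step 4. Iteration.* Repeated subdivision of $Q_0$ into $q^n$ children gives a tree whose boxes of height $t\in\{0,\dots,t_0\}$ have size $q^t\ell_0$. Let $\operatorname{dens}(Q)$ be the fraction of dense leaves in $Q$, and let $s_0=\lfloor\theta K/d\rfloor$. For $Q$ of height $t$ and integers $0\le s\le s_0$, we claim
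$$
\operatorname{dens}(Q)>2^{-s-1}(1+\rho_0)^t\quad\Longrightarrow\quad Q\text{ is }\bigl(K-t-(d-1)s\bigr)\text{-good}. \tag{3.10}
$$
We argue by induction on $t$. At height $t$ we use (3.8) only with $k\ge K-t-ds_0$ and $\ell\ge q^{t-1}\ell_0$. Then $k\ge\theta K$ and $\ell b^k\ge N^\theta/q$, so (3.8) is available for large $K$.

If $t=0$, then $Q$ is a dense leaf, and we apply (3.8) $(d-1)s$ times with $q'=1$.

Let $t\ge1$ and $\omega=2^{-s-1}(1+\rho_0)^{t-1}$. If a fraction of at least $\rho_0$ of the children has density greater than $\omega$, apply the induction hypothesis and (3.8) with $q'=q$. Otherwise some child has density greater than $2\omega$, because $\operatorname{dens}(Q)>(1+\rho_0)\omega$. This forces $s\ge1$. By the induction hypothesis with $s-1$, that child is $(K-t-(d-1)s+d)$-good. Since $\rho_0\le2^{-n}$, we can apply (3.8) with $q'=2$ along its $d$ dyadic ancestors, the last of which is $Q$. This proves (3.10).

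By (3.5),
$$2^{-s_0-1}(1+\rho_0)^{t_0}\le\exp\bigl(K(\rho_0-\theta d^{-1}\ln2)\bigr)\to0\qquad(K\to\infty),$$
whereas $\operatorname{dens}(Q_0)\ge\rho/2$. So $Q_0$ is $k$-good for some $k\ge\theta K$. As $b\ge\Gamma^2$, we get $|v(0)|\le e^{-N^\theta}$, which is (3.7).

*Step 5. Passage to $L_p$.* Let $f\in X_N$. Writing $f$ as its convolution with a dilated Schwartz function shows that
$$\sup_x\,(1+|x|)^{-n-1}|f(z+x)|\le cN^n\int(1+|z-y|)^{-n-1}|f(y)|\,\mathrm dy .$$
So $z\mapsto\|\tau_zf\|_*$ has $L_p$-norm at most $cN^n\|f\|_p$. Apply (3.7) to $\tau_zf$ and the set $E-z$, and take the $L_p$-norm in $z$. This gives
$$
\|f\|_p\le e^{-N^\theta}\Bigl(cN^n\|f\|_p+e^{N^\eta/2}|B_0|\sum_{j+|\gamma|\le N^\eta}\|A^j\partial^\gamma f\|_{L_p(E_N)}\Bigr).
$$
For large $K$ the first term can be absorbed. $\square$

The next lemma returns from $E_N$ to $E$. As in [Kov01], it combines Bernstein's inequality with an inequality of Remez type.

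**Lemma 3.6.** *Let $N$ be large in terms of $n$ and $\eta$, and let $L\ge N^\eta$ be an integer. Then for $g\in X_N$ and $|\gamma|\le L$,*
$$
\|\partial^\gamma g\|_{L_p(E_N)}\le e^{L^{n+4}}\|g\|_{L_p(E)}+e^{-L^3}\|g\|_p .
$$

*Proof.* Let $d=L^{n+3}$, $\Omega=[-N^\eta,N^\eta]^n$ and $x\in E_N$. Let $P$ be the Taylor polynomial of degree $d$ of $y\mapsto g(x+y/N)$ at $0$. On $\Omega$ the remainder is bounded by
$$h(x)=\sum_{|\beta|>d}\frac{N^{(\eta-1)|\beta|}}{\beta!}|\partial^\beta g(x)|.$$
Bernstein's inequality gives $\|h\|_p\le(enL/d)^d\|g\|_p$. Put $I(x)=\int_\Omega|\mathbf 1_Eg|(x+y/N)\,\mathrm dy$, so that $\|I\|_p\le(2L)^n\|g\|_{L_p(E)}$.

Since $x\in E_N$, Chebyshev's inequality gives $|P|\le2I(x)+h(x)$ on a set $F\subseteq\Omega$ with $|F|\ge1/2$. The Brudnyi–Ganzburg inequality [BG73] states that
$$\sup_\Omega|P|\le(4n|\Omega|/|F|)^d\sup_F|P|.$$
Together with Markov's inequality, this yields
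$$
|\partial^\gamma g(x)|\le(Nd^2)^L\bigl(8n(2L)^n\bigr)^d\bigl(2I(x)+h(x)\bigr)\le L^{(n+1)d}\bigl(2I(x)+h(x)\bigr).
$$
Take $L_p$-norms and note that $L^{(n+1)d}(enL/d)^d=(en/L)^d$. $\square$

Fix $\zeta\in C_c^\infty(B(0,1))$ with $\zeta=1$ on $B(0,1/2)$. Put $P_N=\zeta(b^{-K}D)$ for $b^K\le N<b^{K+1}$.

**Lemma 3.7.** *Let $\psi_0$ be a real Lévy symbol. Assume that on $\{|\xi|\ge1/2\}$ it is smooth, has polynomially bounded derivatives and satisfies $\psi_0\ge|\xi|^\beta/c$ for some $\beta>0$. If $\psi-b^{\beta K}\psi_0(b^{-K}\cdot)$ is a Lévy symbol for every $K\in\mathbb N_0$, then $e^{-t\psi(D)}$ satisfies (DISS) with $\gamma_2=\beta$ for all $p\in[1,\infty]$.*

*Proof.* The operator $(I-P_N)S(t)$ is the product of a contraction and a multiplier whose symbol is a dilate of $(1-\zeta)e^{-u\psi_0}$, where $u=tb^{\beta K}$. For $u\le1$ its norm is at most $1+\|P_1\|$. For $u\ge1$ it is at most $ce^{-u/c}$ by (1.2). $\square$

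*Proof of Theorem 3.1.* After rescaling time we may assume $\sigma=1$. Choose $\eta\in(0,1)$ so small that $\gamma_1=(n+4)\eta$ satisfies $\gamma_1<\alpha$ and $\gamma_1/(\alpha-\gamma_1)<\kappa$. Take $b_0$ from Proposition 3.5.

Let $N=b^K$ be large, $L=\lceil N^\eta\rceil$ and $f\in X_N$. Proposition 3.5 and Lemma 3.6, applied to $g=A^jf$, give
$$
\|f\|_p\le e^{L+L^{n+4}}\max_{j\le L}\|A^jf\|_{L_p(E)}+e^{L-L^3}(cN^2)^L\|f\|_p .
$$
The last term can be absorbed. Since the spaces $X_N$ increase, (UPK) follows for all $N\ge1$. Lemma 3.7 with $\psi_0=\psi_{\alpha,b}$ gives (DISS) with $\gamma_2=\alpha$, because $b^{\alpha K}\psi_{\alpha,b}(b^{-K}\cdot)$ is the part of $\psi_{\alpha,b}$ with $k\ge K$. Now apply Theorem 2.1. $\square$

## 4 Final State Observability for Perturbed Fractional Heat Semigroups

The effect of the lacunary jumps survives even if they are smoothed and added to a stable process.

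**Theorem 4.1.** *Let $n\in\mathbb N$ and $s\in(0,1/2]$. For $b$ sufficiently large in terms of $n$ and $s$, define the Schwartz function*
$$\phi(\xi)=\psi_{1,b}(\xi)\exp\bigl(-\ln^2(1+|\xi|^2)\bigr).$$
*There is $\sigma_0>0$ such that for $0<|\sigma|\le\sigma_0$ the function*
$$\psi(\xi)=|\xi|^{2s}+\sigma\phi(\xi)$$
*is a Lévy symbol, and its semigroup satisfies (OBS) for every $p\in[1,\infty]$, every thick set $E$ and every $T>0$. For each $\kappa>1$ we have $C_{\rm obs}\le\exp(cT^{-\kappa})$ for $T\le1$.*

**Remark 4.2.**

1. Since $\phi$ is real, even and vanishes at $0$, we have $\phi(\xi)=\int(1-\cos(y\cdot\xi))k(y)\,\mathrm dy$ for a real even Schwartz function $k$. So $\psi$ has the jump density $c_{n,s}|y|^{-n-2s}+\sigma k(y)$. It is smooth off the origin, and its ratio to the stable density tends to $1$ uniformly as $\sigma\to0$.
2. For $\sigma=0$, $s<1/2$ and $p=2$, (OBS) fails whenever $E$ misses a ball [Koe20]. Hence null-controllability from thick sets can be created or destroyed by a smoothing operator of arbitrarily small norm.
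3. For $n=1$ and $s<1/2$, the symbol $\psi$ is radial, real, smooth off the origin and sublinear, and it grows faster than $\ln|\xi|$. Thus it satisfies the growth hypotheses of [AK23, Theorem 5] on the real axis. Nevertheless, it admits control sets which are not dense.

*Proof of Theorem 4.1.* Let $\eta=s/(4n+20)$, and let $b$ be as in Proposition 3.5 for $\alpha=1$. Choose $\sigma_0$ with $\sigma_0|k(y)|\le\frac12c_{n,s}|y|^{-n-2s}$ for all $y$. Then $\psi$ and $\psi-\frac12|\xi|^{2s}$ are Lévy symbols, and
$$
\tfrac12|\xi|^{2s}\le\psi(\xi)\le2|\xi|^{2s},\qquad|\partial^\gamma\psi(\xi)|\le c_\gamma|\xi|^{2s-|\gamma|}. \tag{4.1}
$$
Lemma 3.7 with $\psi_0=\frac12|\xi|^{2s}$ gives (DISS) with $\gamma_2=2s$. By Theorem 2.1, it remains to prove (UPK) for $A=-\psi(D)$ and every $\gamma_1>s$.

*Step 1. Frequencies in an annulus.* Fix $a\in(0,1)$. We show that for large $N=b^K$ and all $f$ with $\operatorname{supp}\hat f\subseteq\{aN\le|\xi|\le N\}$,
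$$
\|f\|_p\le e^{N^s}\max_{j\le N^s}\|A^jf\|_{L_p(E)}. \tag{4.2}
$$
On such functions, the Weierstrass generator $A_0=-\psi_{1,b}(D)$ is given by
$$A_0=G_0(-\Delta/N^2)+G_1(-\Delta/N^2)A,$$
where $G_1(z)=\sigma^{-1}\exp(\ln^2(1+N^2z))$ and $G_0(z)=(N^2z)^sG_1(z)$. Both functions are holomorphic and bounded by $e^{c\ln^2N}$ on $\{|z-4|<4\}$.

Let $p_0,p_1$ be their Taylor polynomials at $4$ of degree $d=\lceil N^{2\eta}\rceil$, and put
$$\tilde A=p_0(-\Delta/N^2)+p_1(-\Delta/N^2)A.$$
By Cauchy's estimates, $\|G_i-p_i\|_{C^{n+1}[a^2/4,4]}\le e^{-d/c}$ for large $N$, and the moduli of the coefficients of $p_i$ sum to at most $e^d/2$. A cut-off to $\{aN/2\le|\xi|\le2N\}$ and (1.2) show that $\|A_0-\tilde A\|\le e^{-d/c}$ on the functions under consideration. Hence, for $j+|\gamma|\le N^\eta$,
$$\|(A_0^j-\tilde A^j)\partial^\gamma f\|_p\le(cN^2)^{N^\eta}e^{-d/c}\|f\|_p\le e^{-2N^\eta}\|f\|_p.$$

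Let $L=\lceil N^{4\eta}\rceil$. The operator $\tilde A^j\partial^\gamma$ is a linear combination of operators $\partial^\beta A^i$ with $|\beta|,i\le L$, and the moduli of the coefficients sum to at most $e^L$. Proposition 3.5 for $A_0$ and Lemma 3.6 give
$$
\|f\|_p\le e^{2L+L^{n+4}}\max_{i\le L}\|A^if\|_{L_p(E)}+\bigl(e^{2L-L^3}(cN^2)^L+e^{-N^\eta}\bigr)\|f\|_p .
$$
Since $4\eta(n+4)<s$, this proves (4.2).

*Step 2. Choice of a spectral window.* Now let $N$ be any large number and $\Lambda=\lceil8N^{2s}\rceil$. For $F\in C^\infty[0,\Lambda]$, define $F(-A)$ on $X_N$ by the multiplier $\zeta(\xi/4N)F(\psi(\xi))$. This calculus is multiplicative, and
$$
\|F(-A)\|\le c\Lambda^{n+1}\|F\|_{C^{n+1}[0,\Lambda]}. \tag{4.3}
$$
Indeed, decompose $F\circ\psi-F(0)$ into dyadic pieces supported where $|\xi|\approx2^i\le cN$, $i\in\mathbb Z$. By (4.1), each piece, rescaled to unit size, has $C^{n+1}$-norm at most $c2^{2si}\Lambda^n\|F\|_{C^{n+1}}$. Now use (1.2) and sum over $i$.

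Let $f\in X_N$. Take a smooth partition of unity on $[0,\Lambda]$ consisting of $\Lambda^2+1$ translates of one bump function at scale $1/\Lambda$. One of them, say $h$, satisfies
$$\|f\|_p\le2\Lambda^2\|h(-A)f\|_p .$$
It is supported within distance $1/\Lambda$ of some $u_0\in[0,\Lambda]$. Put $w=\max\{1,\sqrt{u_0}\}$ and
$$I(\varepsilon)=\{u\in[0,\Lambda]:|\sqrt u-\sqrt{u_0}|\le\varepsilon w\}.$$
Every $g$ with $\psi(\operatorname{supp}\hat g)\subseteq I(1/2)$ satisfies
$$
\|g\|_p\le e^{cw}\max_{j\le cw}\|A^jg\|_{L_p(E)}, \tag{4.4}
$$
with $c$ independent of $u_0$. For bounded $u_0$ this follows from (UP). For large $u_0$, (4.1) gives $u_0/8\le|\xi|^{2s}\le9u_0/2$ on $\operatorname{supp}\hat g$. Then (4.2) applies with $a=36^{-1/(2s)}/b$ and a power $N'$ of $b$ satisfying $(N')^s\le cw$.

*Step 3. Isolating the window by a polynomial.* Let $q=\lceil8\sqrt\Lambda/w\rceil$ and $\Phi(\vartheta)=\bigl(\frac{\sin q\vartheta}{q\sin\vartheta}\bigr)^2$. Write $u=\Lambda\sin^2\vartheta$ and $u_0=\Lambda\sin^2\vartheta_0$ with $\vartheta,\vartheta_0\in[0,\pi/2]$, and put
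$$\chi(u)=\frac{\Phi(\vartheta-\vartheta_0)+\Phi(\vartheta+\vartheta_0)}{1+\Phi(2\vartheta_0)}.$$
The right-hand side is an even trigonometric polynomial in $2\vartheta$. So $\chi$ is a polynomial of degree at most $q-1\le8\sqrt\Lambda/w$. It satisfies $\chi(u_0)=1$ and $0\le\chi\le2$ on $[0,\Lambda]$. Since $|\sin(\vartheta\pm\vartheta_0)|\ge|\sin\vartheta-\sin\vartheta_0|$, we also have $\chi\le1/2$ on $[0,\Lambda]\setminus I(1/4)$. Markov's inequality gives $|\chi^{(i)}|\le2\cdot128^i$ on $[0,\Lambda]$. In particular, the moduli of the coefficients of $\chi$ sum to at most $2e^{128}$.

Let $m=\lceil w\ln^2\Lambda\rceil$. Choose $\omega\in C^\infty[0,\Lambda]$ supported in $I(1/2)$, with $\omega=1$ on $I(1/4)$ and $\|\omega\|_{C^{n+1}}\le c$. Put $g=(\omega\chi^m)(-A)f$.

On the support of $h$ we have $\omega=1$ and $\chi^m\ge(1-256/\Lambda)^m\ge1/2$. Therefore $h(-A)f=(h\chi^{-m})(-A)g$, and (4.3) gives $\|f\|_p\le\Lambda^c\|g\|_p$. Again by (4.3), for $j\le cw$,
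$$\|A^jg-A^j\chi(-A)^mf\|_p\le\Lambda^{cw}2^{-m}\|f\|_p .$$
Inserting both estimates into (4.4), we obtain
$$
\|f\|_p\le\Lambda^{cw}\max_{j\le cw}\|A^j\chi(-A)^mf\|_{L_p(E)}+\Lambda^{cw}2^{-m}\|f\|_p .
$$
By the choice of $m$, the last term can be absorbed for large $\Lambda$. Expanding $\chi^m$ gives
$$\|f\|_p\le e^{c\sqrt\Lambda\ln^2\Lambda}\max_{j\le c\sqrt\Lambda\ln^2\Lambda}\|A^jf\|_{L_p(E)} .$$
Since $\sqrt\Lambda\le3N^s$, this yields (UPK) for every $\gamma_1>s$. $\square$

## 5 Final State Observability for Oscillating Symbols

In this section $n=1$ and $p=2$. We say that $E$ *contains equidistributed intervals* if there are $R,\rho>0$ such that each set $E\cap[jR,(j+1)R]$, $j\in\mathbb Z$, contains an interval of length $\rho$. For such sets, lacunarity can be replaced by a condition on the symbol.

**Theorem 5.1.** *Let $\alpha\in(0,1)$. Let $\mu$ be a symmetric Lévy measure on $\mathbb R$ with $\mu(\{|y|>r\})\le cr^{-\alpha}$ for $r\le1$, and let $\psi(\xi)=\int(1-\cos y\xi)\,\mu(\mathrm dy)$. Assume that, for some $c_1>0$ and all sufficiently long compact intervals $I$,*
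$$
\max_I\psi-\min_I\psi\ge c_1|I|^\alpha. \tag{5.1}
$$
*Let $E$ contain equidistributed intervals. Then there is $m\in\mathbb N$ such that*
$$
\|f\|_2\le c\max_{0\le j\le m}\|A^jf\|_{L_2(E)}\qquad(f\in X_N), \tag{5.2}
$$
*uniformly in $N$. Moreover, (OBS) holds in $L_2(\mathbb R)$ for all $T>0$, with $C_{\rm obs}\le cT^{-(m+1)^2}$ for $T\le1$.*

**Remark 5.2.** The proof uses two known results.

1. The first is the uniqueness theorem of Bourgain and Dyatlov [BD18], in the form of [JM18, Theorem 1.8] after a dilation. Let $d<1$ and $\Sigma\subseteq\mathbb R$. Suppose that for every interval $I$ and $1\le\ell\le|I|$, the set $\Sigma\cap I$ is covered by $c_2(|I|/\ell)^d$ intervals of length $\ell$. If $E'$ contains equidistributed intervals, then $\|g\|_2\le c\|g\|_{L_2(E')}$ whenever $\operatorname{supp}\hat g\subseteq\Sigma$. The constant depends only on $c_2$, $d$ and $E'$.
2. The second is the resolvent criterion of [BZ04, Mil05]. Let $A$ be self-adjoint and $C$ bounded, and suppose that $\|f\|\le c\|Cf\|+c\|(A+u)f\|$ for all $u\in\mathbb R$ and $f\in D(A)$. Then $\|f\|^2\le c\int_0^{T_0}\|Ce^{itA}f\|^2\,\mathrm dt$ for some $T_0>0$.

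*Proof of Theorem 5.1.* The assumption on $\mu$ gives $\int_{|y|\le r}|y|\,\mu(\mathrm dy)\le cr^{1-\alpha}$ for $r\le1$. Consequently,
$$
|\psi(\xi)-\psi(\xi')|\le c\max\{1,|\xi-\xi'|\}^\alpha. \tag{5.3}
$$

*Step 1. The unitary group in large time.* Let $\Sigma_u=\{|\psi-u|\le1\}$ for $u\in\mathbb R$. By (5.1), every long interval $I$ contains a point where $|\psi-u|\ge c_1|I|^\alpha/2$. Divide $I$ into $q$ equal parts, where $q$ is a large fixed integer. By (5.3), one part misses $\Sigma_u$ if $I$ is long enough. Iterating, we see that $\Sigma_u$ satisfies the covering condition of Remark 5.2 with $d=\ln(q-1)/\ln q$, uniformly in $u$.

Let $E'$ be the union of the middle thirds of the given intervals in $E$. Apply the first result to $g=\mathbf 1_{\Sigma_u}(D)f$, and note that $\|f-g\|_2\le\|(A+u)f\|_2$. The second result then yields
$$
\|f\|_2^2\le c\int_0^{T_0}\|e^{itA}f\|_{L_2(E')}^2\,\mathrm dt. \tag{5.4}
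$$

*Step 2. Analyticity in time.* Fix $\beta\in(1,1/\alpha)$. Choose a Gevrey function $\chi$ with $\mathbf 1_{E'}\le\chi\le\mathbf 1_E$ and $\|\chi^{(j)}\|_\infty\le(cj^\beta)^j$ for $j\ge1$. On $\bigcap_lH^l(\mathbb R)$ we have $A=\int(\tau_y-1)\,\mu(\mathrm dy)$. So the $k$-fold commutator of $A$ with multiplication by $\chi$ equals
$$
\int\cdots\int\bigl((\tau_{y_1}-1)\cdots(\tau_{y_k}-1)\chi\bigr)\,\tau_{y_1+\dots+y_k}\,\mu(\mathrm dy_1)\cdots\mu(\mathrm dy_k).
$$
Let $r=k^{-\beta}$. Estimate each difference with $|y_i|\le r$ by a derivative, and each other difference by a factor $2$. This bounds the norm of the commutator by
$$(ck^\beta r^{1-\alpha}+cr^{-\alpha})^k\le(ck^{\alpha\beta})^k.$$

Let $f\in X_N$ with $\|f\|_2=1$, and put $F(t)=\langle\chi e^{itA}f,e^{itA}f\rangle$. Then $|F^{(k)}|\le(ck^{\alpha\beta})^k$ on $\mathbb R$. As $\alpha\beta<1$, the Taylor series of $F$ at $0$ converges to $F$ on $[0,T_0]$, uniformly in $f$ and $N$. By (5.4), $\max_{[0,T_0]}F\ge1/c$. Hence there is a fixed $m$ with $\max_{k\le m}|F^{(k)}(0)|\ge1/c$. By the Leibniz rule, $|F^{(k)}(0)|\le2^k\max_{j\le k}\|A^jf\|^2_{L_2(E)}$. This proves (5.2).

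*Step 3. The cost.* Let $f\in X_N$, $y(t)=CS(t)f$, $0<t\le T\le1$ and $0<h\le t/4$. On $[t-h,t]$, the spectral theorem gives $\|y^{(m+1)}\|\le ct^{-m-1}\|S(t/2)f\|_2$. Apply (5.2) to $S(t)f$, and apply (2.1) to the Taylor polynomial of degree $m$ of $r\mapsto y(t-hr)$. We obtain
$$\|S(t)f\|_2\le ch^{-m-1}\int_0^T\|y\|+ch\,t^{-m-1}\|S(t/2)f\|_2 .$$
Put $M=(m+1)^2$ and $h=\varepsilon t^{m+1}$ with a small fixed $\varepsilon>0$. Then
$$t^M\|S(t)f\|_2\le c\int_0^T\|y\|+\tfrac12(t/2)^M\|S(t/2)f\|_2 .$$
Take the supremum over $t\in(0,T]$ and absorb the last term. Since $\bigcup_NX_N$ is dense in $L_2(\mathbb R)$, the assertion follows. $\square$

**Example 5.3.** For $n=1$, Theorem 5.1 applies to $\psi=\psi_{\alpha,b}$ for all $\alpha\in(0,1)$ and all $b>1$. To verify (5.1), choose a Schwartz function $\varphi$ such that $\int\varphi(x)e^{i\omega x}\,\mathrm dx$ equals $1$ at $\omega=1$ and vanishes for $\omega\notin(1/b,b)$. Then for all $\xi_0\in\mathbb R$ and $k\ge0$,
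$$\Bigl|\int\bigl(\psi(\xi_0+b^kx)-\psi(\xi_0)\bigr)\varphi(x)\,\mathrm dx\Bigr|=\tfrac12b^{\alpha k}.$$
By (5.3), the region $|x|>x_0$ contributes at most $\frac14b^{\alpha k}$ for a suitable fixed $x_0$. So $\psi$ oscillates by at least $b^{\alpha k}/c$ on $[\xi_0-x_0b^k,\xi_0+x_0b^k]$, which gives (5.1).

Thus, in $L_2(\mathbb R)$ and for sets containing equidistributed intervals, no largeness of $b$ is needed. We do not know whether it can also be dropped for arbitrary measurable thick sets.
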